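# Pulsing Altruistic Vehicles among Best-Responding Drivers to Remove the On-ramp Penetration Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a highway on-ramp, mainline vehicles either stay steadfast in the merging lane or bypass it. Li, Brown and Horowitz showed that altruistic vehicles bring no benefit until their ratio $\alpha$ exceeds $\Phi$, the bypassing proportion at the selfish equilibrium. No constant assignment of these vehicles does better. In this work, they follow a periodic schedule, while selfish drivers revise their choices at random times according to the current delays. When the drivers best respond, the threshold drops from $\Phi$ to zero. We give the best long-run average social delay in closed form and prove that no policy, periodic or not, can beat it. When the drivers follow an unknown pairwise comparison rule, the threshold is exactly $\max\{0,2\Phi-1\}$. Under replicator dynamics it remains $\Phi$. Finally, for best-responding drivers on any number of parallel lanes with affine delays, periodic schedules beat the tight static price of anarchy $4/(3+\alpha)$ for every $\alpha\in(0,1)$. For $\alpha\ge 1/3$, the exact value is $16/(8+\sqrt{37+27\alpha})$.

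## I. Introduction

Selfish choices of routes and lanes increase the social delay, by a factor of up to $4/3$ in routing games with affine delays [2]. One remedy is to control a proportion $\alpha$ of the vehicles and let the others settle into an equilibrium [3]. In [4], the best worst-case guarantee of this method on parallel affine links is shown to be exactly $4/(3+\alpha)$. In [5], it is shown that a small controlled fleet may achieve nothing, because selfish vehicles refill the links that it vacates. The smallest useful ratio is called the Stackelberg threshold.

In [1], Li, Brown and Horowitz found such a threshold in lane choice at on-ramps. Let $\Phi$ and $\Delta$ be the selfish and the optimal bypassing proportions, with $0<\Phi<\Delta<1$. Altruistic vehicles can decrease the social delay only if $\alpha>\Phi$, and can optimize it only if $\alpha\ge\Delta$. In the example of [1], $\Phi\approx0.54$ and $\Delta\approx0.60$. More than half of the vehicles must therefore be altruistic before any gain appears, although only about 6% need to move. Similar plateaus are derived for weaving ramps in [6], and are reproduced by replicator-based simulations in [7].

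These thresholds concern fleets whose assignment or altruism level is constant. Time-varying fleets have also been studied. In [8], dynamic routing policies are trained by reinforcement learning. In [9], simulated malicious fleets cause oscillations that exploit the slow adaptation of human drivers. In repeated games, it is known that a player can profit from varying its actions against a myopic or learning opponent [10], [11]. We use this general idea. Our schedules are also related to vibrational control [12], and their use of barely strict preferences resembles Bayesian persuasion [13]. We are not aware of earlier work that derives thresholds or tight efficiency bounds for such schedules.

In this work, we ask how far the thresholds of [1] can be lowered when altruistic vehicles switch faster than drivers change their habits. A best-responding driver reacts to the sign of a delay difference and ignores its size. The fleet can thus make bypassing barely faster, which recruits selfish bypassers at almost no social cost, and then join them before they switch back. We obtain three results.

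- Under best response, every $\alpha>0$ decreases the long-run social delay, and we determine the largest possible decrease. The threshold $\Delta$ for optimality cannot be lowered (Theorem 1).
- A fleet can gain against every pairwise comparison rule exactly when $\alpha>\max\{0,2\Phi-1\}$. Against replicator dynamics, the threshold $\Phi$ stands (Theorem 2).
- Under best response on parallel affine lanes, the threshold of [5] vanishes and the bound of [4] is strictly improved. Our bound is exact except possibly for $0.172<\alpha<1/3$ (Theorems 3 and 4).

## II. The Model

A unit flow chooses among $N\ge2$ options. Let $\Sigma$ be the unit simplex in $\mathbb R^N$, with vertices $\mathbf e_j$. Under the flow $\mathbf x\in\Sigma$, option $j$ has delay $J_j(x_j)=K_jx_j+B_j$, where $K_j>0$ and $B_j\ge0$. The social delay is $J_{\rm soc}$ and its minimum is $J_{\rm opt}$. The altruistic ratio is $\alpha\in(0,1)$, and we write $\sigma:=1-\alpha$. We consider two settings.

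On *parallel lanes*, $J_{\rm soc}(\mathbf x)=\sum_jx_jJ_j(x_j)$.

At the *on-ramp* of [1], the options are steadfast (s) and bypass (b), and $J_{\rm soc}$ also counts the delays of the ramp and of the neighboring lane. Let the scalar $x$ be the bypassing proportion and let $K$ be the sum of the two slopes. We use only the following properties of that model:
$$
J_{\rm s}-J_{\rm b}=K(\Phi-x),\qquad J_{\rm soc}(x)=J_{\rm opt}+K(x-\Delta)^2. \tag{1}
$$
As in [1], $\mathcal G$ is the set of configurations with $0<\Phi<\Delta<1$. Let $d:=\Delta-\Phi$. By the equilibrium analysis of [1], a fully altruistic fleet of ratio $a$ decreases the social delay by
$$
g(a):=J_{\rm soc}(\Phi)-J_{\rm soc}\big(\min\{\max\{a,\Phi\},\Delta\}\big). \tag{2}
$$
No constant assignment gains more at equilibrium, since $x>\Phi$ requires all selfish vehicles to stay steadfast.

We now add time. Let $\mathbf y(t)\in\sigma\Sigma$ be the selfish flow, $\mathbf u(t)\in\alpha\Sigma$ the altruistic flow, and $\mathbf x=\mathbf y+\mathbf u$. Selfish drivers make the trip repeatedly. Each keeps a habitual option, reconsiders it at rate one, and then adopts a currently fastest option. This gives the best-response dynamics [14], [15].

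**Definition 1.** A *trajectory* consists of a measurable $\mathbf u$ and an absolutely continuous $\mathbf y$ such that, almost everywhere,
$$
\dot{\mathbf y}=\sigma\mathbf q-\mathbf y, \tag{3}
$$
where $\mathbf q(t)\in\Sigma$ is supported on the fastest options at $\mathbf x(t)$. Its long-run social delays $\overline J$ and $\underline J$ are the upper and lower limits of $\frac1\tau\int_0^\tau J_{\rm soc}(\mathbf x(t))\,dt$ as $\tau\to\infty$.

For constant $\mathbf u$, the rest points of (3) are the usual equilibria of the selfish vehicles. Solutions exist for every piecewise constant $\mathbf u$, because the best-response map is upper semicontinuous with compact convex values [15].

**Definition 2.** A *schedule* is a periodic, piecewise constant function $\mathbf u(t)$. The *pulsed social delay* is
$$
J_{\rm pul}(\alpha):=\inf_{\text{schedules}}\ \sup_{\text{trajectories}}\overline J ,
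$$
where the supremum covers all initial states and all ways of breaking ties.

A schedule does not observe the selfish vehicles. Our lower bounds hold for all trajectories, so they also cover feedback and randomized policies. To construct schedules, we use the following static object.

**Definition 3.** A *plan* for ratio $\alpha$ is a vector $\mathbf p\in\Sigma$ together with a flow $\mathbf x^k\in\Sigma$ for each $k$ with $p_k>0$, such that

- $k$ is a fastest option at $\mathbf x^k$, and
- $\mathbf x^k\ge(1-\alpha)\mathbf p$ componentwise.

Its cost is $\sum_kp_kJ_{\rm soc}(\mathbf x^k)$.

**Lemma 1.** *If $\alpha'<\alpha$, then $J_{\rm pul}(\alpha)$ is at most the cost of any plan for ratio $\alpha'$.*

*Proof.* For $p_k>0$ we have $x^k_k>\sigma p_k$. Move an arbitrarily small flow from option $k$ to another option. This gives $\tilde{\mathbf x}^k\ge\sigma\mathbf p$, at which $k$ is the only fastest option.

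Divide a period $T$ into phases of lengths $p_kT$. In phase $k$, set $\mathbf u=\tilde{\mathbf x}^k-\sigma\mathbf p\in\alpha\Sigma$. Let $k(t)$ be the phase at time $t\in\mathbb R$, and let
$$
\mathbf y^\circ(t):=\sigma\int_0^\infty e^{-\tau}\mathbf e_{k(t-\tau)}\,d\tau .
$$
This function is periodic and solves $\dot{\mathbf y}^\circ=\sigma\mathbf e_{k(t)}-\mathbf y^\circ$. Its mean is $\sigma\mathbf p$ and $|\dot y_j^\circ|\le1$, so $|y^\circ_j-\sigma p_j|\le T$. For small $T$, option $k(t)$ is therefore the only fastest option at $\mathbf x^\circ:=\mathbf y^\circ+\mathbf u$.

Take any trajectory of this schedule. Let $I(t):=\{j:y_j>y_j^\circ\}$ and $V:=\sum_j(y_j-y^\circ_j)_+$. Almost everywhere, with $k=k(t)$,
$$
\dot V=-V+\sigma\Big(\sum_{j\in I}q_j-\mathbf 1\{k\in I\}\Big).
$$

- Case (a): $k\in I$. The bracket is nonpositive.
- Case (b): $k\notin I$. Every $j\in I$ satisfies $J_j(x_j)>J_j(x_j^\circ)>J_k(x^\circ_k)\ge J_k(x_k)$. Thus $q_j=0$, and the bracket is zero.

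Hence $\|\mathbf y-\mathbf y^\circ\|_1=2V\le2e^{-t}$. In phase $k$, each coordinate of $\mathbf x(t)$ is within $T+2e^{-t}$ of $\tilde{\mathbf x}^k$. Taking the perturbation and $T$ small proves the claim. ∎

## III. When selfish vehicles best respond

In this section and the next, we consider the on-ramp. The scalars $y,u,q$ denote the bypassing coordinates of $\mathbf y,\mathbf u,\mathbf q$.

For $a=\Phi+w$ with $0\le w\le d$, we have $(1-a)g(a)=K(1-\Phi-w)\,w\,(2d-w)$. Its derivative is $K$ times
$$
3w^2-2(1-\Phi+2d)w+2d(1-\Phi).
$$
This quadratic is positive at $0$ and equals $-d^2$ at $d$. Let $w_0\in(0,d)$ be its smaller root. Then $(1-a)g(a)$ vanishes on $[0,\Phi]$, increases on $[\Phi,\Phi+w_0]$, and decreases on $[\Phi+w_0,1]$. Its unique maximizer on the interval $[\alpha,\min\{1,\alpha+\Phi\}]$ is therefore
$$
a^*:=\max\big\{\alpha,\ \Phi+\min\{\alpha,w_0\}\big\}.
$$

**Theorem 1.** *For an on-ramp $G\in\mathcal G$ with best-responding drivers and $\alpha\in(0,1)$,*
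$$
J_{\rm pul}(\alpha)=J_{\rm soc}(\Phi)-\frac{1-a^*}{1-\alpha}\,g(a^*), \tag{4}
$$
*and every trajectory satisfies $\underline J\ge J_{\rm pul}(\alpha)$. In particular:*

- *$J_{\rm pul}(\alpha)<J_{\rm soc}(\Phi)$ for every $\alpha>0$.*
- *Schedules beat every constant assignment if and only if $\alpha<\Phi+w_0$.*
- *$J_{\rm pul}(\alpha)=J_{\rm opt}$ if and only if $\alpha\ge\Delta$.*

*Proof.* We first give a plan. Let $p_{\rm s}=(1-a^*)/\sigma$ and $p_{\rm b}=(a^*-\alpha)/\sigma$. In phase s, let the bypassing proportion be $\min\{a^*,\Delta\}>\Phi$, so that staying steadfast is fastest. In phase b, let it be $\Phi$, so that the options tie.

In both phases, the bypassing flow is at least $\Phi\ge a^*-\alpha=\sigma p_{\rm b}$, and the steadfast flow is at least $1-a^*=\sigma p_{\rm s}$. This is thus a plan, and its cost is the right side of (4). That expression is continuous in $\alpha$. Applying Lemma 1 to the plans for $\alpha'\uparrow\alpha$ gives the upper bound.

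Now take any trajectory. While $y>\Phi$, we have $x>\Phi$, so $q=0$ and $\dot y=-y$. Hence $y\le\Phi$ after a finite time. From then on, $a(t):=y(t)+\alpha$ lies in $[\alpha,\min\{1,\alpha+\Phi\}]$. We claim that
$$
J_{\rm soc}(\Phi)-J_{\rm soc}(x)\le(1-q)\,g(a).
$$

- Case (a): $x\le\Phi$. The left side is nonpositive.
- Case (b): $x>\Phi$. Then $q=0$ and $\Phi<x\le a$, so the claim follows from (1) and (2).

By (3), $1-q=(1-a-\dot a)/\sigma$. Therefore
$$
J_{\rm soc}(\Phi)-J_{\rm soc}(x)\le\frac{(1-a^*)g(a^*)}{\sigma}-\frac1\sigma\,\frac{d}{dt}\int_0^{a(t)}g(v)\,dv .
$$
The last term is the derivative of a bounded function, so its time average tends to zero. This proves the lower bound.

The first consequence holds because $\Phi<a^*<1$. The second holds because the static gain $g(\alpha)$ corresponds to $a=\alpha$, and $a^*\ne\alpha$ exactly when $\alpha<\Phi+w_0$. For the third, the gain equals $g(\Delta)$ exactly when $a^*=\alpha\ge\Delta$. ∎

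Theorem 1 says that a fleet of ratio $\alpha$ can act as a static fleet of ratio $a^*$ for a fraction $(1-a^*)/(1-\alpha)$ of the time. For the rest of the time, traffic stays arbitrarily close to the selfish equilibrium.

For the coefficients in Fig. 3 of [1], we have $\Phi\approx0.5402$, $\Delta\approx0.6047$ and $w_0\approx0.0594$. The excess $J_{\rm soc}(\Phi)-J_{\rm opt}$ is about 1% of $J_{\rm opt}$ there. The table shows the share of this excess that can be removed.

| Altruistic ratio $\alpha$ | 0.01 | 0.05 | 0.30 | 0.50 |
|---|---|---|---|---|
| Constant assignment | 0 | 0 | 0 | 0 |
| Schedules, in the limit (4) | 13% | 41% | 57% | 80% |

*Remark.* The value (4) can also be approached by broadcasting only the altruism level $\beta$ of [1], provided that altruistic vehicles equilibrate instantly and slightly negative levels are allowed. At level $\beta\in(-1,1]$, their cost difference is $(1-\beta)K(\Phi-x)+2\beta K(\Delta-x)$. They therefore move $x$ to the point of $[y,y+\alpha]$ nearest to $\Phi+2\beta d/(1+\beta)$.

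If $a^*=\alpha$, the constant level $\beta=1$ suffices. Otherwise, take $a$ slightly below $a^*$. Broadcast $\beta=1$ for a fraction $(1-a)/\sigma$ of a short period, and a slightly negative $\beta$ for the rest. Near $y=a-\alpha<\Phi$, the flow $x$ is close to $a$ in the first phase and just below $\Phi$ in the second. The periodic function $y^\circ$ of Lemma 1 is thus a trajectory, with choices $q^\circ$. Since $x$ is nondecreasing in $y$, every trajectory satisfies $(y-y^\circ)(q-q^\circ)\le0$, and so converges to $y^\circ$ by (3).

## IV. When selfish vehicles respond gradually

Best-responding drivers react fully to arbitrarily small differences in delay. We now let the switching rate depend on the size of the difference, and replace (3) as follows.

**Definition 4.** A *pairwise comparison rule* [15] is a nondecreasing Lipschitz function $r$ with $r(z)=0$ for $z\le0$ and $r(z)>0$ for $z>0$. Its dynamics are
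$$
\dot y=F(y,u):=(\sigma-y)\,r\big(K(\Phi-x)\big)-y\,r\big(K(x-\Phi)\big).
$$
The choice $r(z)=z_+$ gives the *Smith dynamics* [16]. The *replicator dynamics* are $\dot y=Ky(\sigma-y)(\Phi-x)$, with $0<y(0)<\sigma$.

We consider only the range $\alpha\le\Phi$, in which constant assignments gain nothing. For $\alpha>\Phi$, the constant assignment $u=\min\{\alpha,\Delta\}$ drives $y$ to zero under all these dynamics and gains $g(\alpha)>0$.

**Theorem 2.** *Let $G\in\mathcal G$ and $0<\alpha\le\Phi$.*

- *(A) If $\alpha>2\Phi-1$, there are a two-phase schedule and a constant $c>0$, depending only on $G$ and $\alpha$, with the following property. For every pairwise comparison rule, if the schedule is run with a sufficiently short period, then all trajectories satisfy $\overline J\le J_{\rm soc}(\Phi)-c$.*
- *(B) If $\alpha\le2\Phi-1$, then under the Smith dynamics, $\underline J\ge J_{\rm soc}(\Phi)$ for every measurable $u$.*
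- *(C) Under the replicator dynamics, $\underline J\ge J_{\rm soc}(\Phi)$ for every measurable $u$.*

*Proof.* Case (A). For $0<w\le\alpha/2$, let $f:=\Phi+w-\alpha>0$ and $p:=f/\sigma$. As $w\to0$, we have $1-2p\to(1+\alpha-2\Phi)/\sigma>0$. Fix $w$ so small that
$$
2c:=K\big(2d(1-2p)w-w^2\big)>0 .
$$
Use $u=\alpha$ for a fraction $1-p$ of the period $T$, and $u=\alpha-2w$ for the rest. At $y=f$, these give $x=\Phi+w$ and $x=\Phi-w$. By (1), the average social delay at $y=f$ is $J_{\rm soc}(\Phi)-2c$.

It remains to show that $y$ approaches $f$. Let $\bar F(y):=(1-p)F(y,\alpha)+pF(y,\alpha-2w)$ and $\rho:=r(Kw)>0$. For $y\ge f$, monotonicity of $r$ gives
$$
F(y,\alpha)\le-\rho y,\qquad F(y,\alpha-2w)\le\rho(\sigma-y),
$$
and hence $\bar F(y)\le-\rho(y-f)$. For $y\le f$, all three inequalities reverse.

Since $F$ is bounded and Lipschitz in $y$, the values $y_n:=y(nT)$ satisfy $y_{n+1}=y_n+T\bar F(y_n)+O(T^2)$ uniformly in $n$. When $T$ is below the inverse Lipschitz constant of $\bar F$, it follows that
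$$
|y_{n+1}-f|\le(1-\rho T)|y_n-f|+O(T^2).
$$
Thus $\limsup_t|y(t)-f|=O(T)$, and $\overline J\le J_{\rm soc}(\Phi)-2c+O(T)$.

For the other two cases, (1) gives $J_{\rm soc}(x)\ge J_{\rm soc}(\Phi)-2Kd(x-\Phi)$. It suffices to show that $\int_0^\tau(x-\Phi)\,dt\le o(\tau)$.

Case (B). Let $W:=\max\{y,\sigma/2\}$. When $y>\sigma/2$,
$$
\dot W=K\big[(\sigma-y)(\Phi-x)_+-y(x-\Phi)_+\big]\le\tfrac{K\sigma}2(\Phi-x).
$$
When $y\le\sigma/2$, we have $x\le\sigma/2+\alpha\le\Phi$ and $\dot W=0$ almost everywhere, so the same bound holds. Since $W$ is bounded, the integral is bounded above.

Case (C). Since $\alpha\le\Phi$, we have $x-\Phi\le y$. Hence $\frac d{dt}(1/y)=K(\sigma-y)(x-\Phi)/y\le K$. Also, $\frac d{dt}\log\frac{\sigma-y}{y}=K\sigma(x-\Phi)$. Together these give
$$
K\sigma\int_0^\tau(x-\Phi)\,dt\le O(1)+\log\big(1/y(0)+K\tau\big)=o(\tau).\qquad∎
$$

By Theorem 2, the gain does not depend on the discontinuity of best response. In the example of [1], any ratio above $2\Phi-1\approx0.0803$ gains against every pairwise comparison rule. Part (C) shows that some assumption on how drivers adapt is necessary.

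## V. When more lanes exist

We return to best response and consider any number of parallel lanes. The static threshold there is the least equilibrium flow among the lanes that carry more flow at the optimum than at the equilibrium [5]. With schedules it is zero.

**Theorem 3.** *On parallel affine lanes with best-responding drivers, if the selfish equilibrium $\mathbf x^*$ is not optimal, then $J_{\rm pul}(\alpha)<J_{\rm soc}(\mathbf x^*)$ for every $\alpha\in(0,1)$.*

*Proof.* The first-order conditions of the convex function $J_{\rm soc}$ fail at $\mathbf x^*$. There are thus lanes $i,j$ with $x_i^*>0$ such that $\mathbf x':=\mathbf x^*+\alpha'x_i^*(\mathbf e_j-\mathbf e_i)$ has smaller social delay for all small $\alpha'>0$. Lane $i$ is fastest at $\mathbf x'$, and $\mathbf x'\ge(1-\alpha')\mathbf x^*$.

Take $\mathbf p=\mathbf x^*$, $\mathbf x^i=\mathbf x'$, and $\mathbf x^k=\mathbf x^*$ for the other used lanes. This is a plan for ratio $\alpha'$ with cost below $J_{\rm soc}(\mathbf x^*)$. Apply Lemma 1 with $\alpha'<\alpha$. ∎

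We next quantify the worst case.

**Definition 5.** The *pulsed price of anarchy* $\mathrm{PoA}(\alpha)$ is the supremum of $J_{\rm pul}(\alpha)/J_{\rm opt}$ over all systems of parallel affine lanes.

Let
$$
\kappa:=\min\{\alpha,\tfrac13\},\qquad \omega:=\frac{\kappa(1-\kappa)^2}{1-\alpha},\qquad U(\alpha):=\max_{0\le A\le1}\frac{1-\omega A^2}{1-A/4},
$$
and let $\alpha_0:=(1-\sqrt{3/7})/2\approx0.1727$.

**Theorem 4.** *With best-responding drivers, $\mathrm{PoA}(\alpha)\le U(\alpha)<4/(3+\alpha)$ for every $\alpha\in(0,1)$. Moreover,*
$$
\mathrm{PoA}(\alpha)=U(\alpha)=
\begin{cases}
\dfrac43\,(1-\alpha+\alpha^2), & 0<\alpha\le\alpha_0,\\[2mm]
\dfrac{16}{8+\sqrt{37+27\alpha}}, & \tfrac13\le\alpha<1.
\end{cases}
$$

*Proof.* Since $U$ is continuous, Lemma 1 reduces the upper bound to finding, for each $\alpha$, a plan of cost at most $U(\alpha)J_{\rm opt}$.

*Step 1: the selfish flow.* Let $L$ be the delay at the selfish equilibrium, so that $\sum_j(L-B_j)_+/K_j=1$. For $\theta\in[0,L]$, define $\Lambda=\Lambda(\theta)$ by
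$$
\sum_j\frac{\big(\Lambda+\frac12(B_j-\theta)_+-B_j\big)_+}{K_j}=1 . \tag{5}
$$
The left side is continuous, vanishes for $\Lambda\le0$, and is strictly increasing in $\Lambda$ where it is positive. Hence $\Lambda(\theta)$ is unique, positive and continuous. At $\Lambda=\theta$, the left side equals $\sum_j(\theta-B_j)_+/K_j\le1$. Thus $\Lambda(\theta)\ge\theta$ and $\Lambda(L)=L$.

Let $h_j:=(\theta-B_j)_+\in[0,\Lambda]$. For lanes with $B_j\le\theta$, let
$$
c_j(\theta):=\frac{\Lambda-B_j-\kappa h_j}{K_j}\ \ge\ \frac{(1-\kappa)h_j}{K_j}. \tag{6}
$$
The function $\sum_{B_j\le\theta}c_j(\theta)$ is right-continuous, has left limits $\sum_{B_j<\theta}c_j(\theta)$, and equals $1-\kappa\ge\sigma$ at $\theta=L$. Fix the least $\theta\in[0,L]$ at which it is at least $\sigma$. Then
$$
\sum_{B_j<\theta}c_j\le\sigma\le\sum_{B_j\le\theta}c_j,
$$
where the first sum is empty if $\theta=0$. We can therefore choose $\mathbf p\in\Sigma$ with $\sigma p_j=c_j$ if $B_j<\theta$, with $\sigma p_j\le c_j$ if $B_j=\theta$, and with $p_j=0$ otherwise.

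*Step 2: the phases.* For $h\in[0,\Lambda]$, let
$$
\varphi_j:=\Lambda+\tfrac12(B_j-\theta)_+-\kappa\min\{h_j,h\},\qquad x_j(h):=\frac{(\nu+\varphi_j-B_j)_+}{K_j},
$$
where $\nu$ makes the total flow equal to one. Comparison with (5) shows that $\nu\ge0$. By construction,
$$
J_j(x_j(h))\ge\nu+\varphi_j,\quad\text{with equality if }x_j(h)>0. \tag{7}
$$
For $B_j\le\theta$, we have $x_j(h)\ge c_j$. Hence $\mathbf x(h)\ge\sigma\mathbf p$.

If $p_k>0$, then lane $k$ is used at $\mathbf x(h_k)$ and has delay $\nu+\Lambda-\kappa h_k$. By (7), no lane is faster. So $\mathbf p$ and the flows $\mathbf x^k:=\mathbf x(h_k)$ form a plan.

*Step 3: the cost of one phase.* Let $\delta_j:=h_j/2-\kappa\min\{h_j,h\}$, so that $\varphi_j=\Lambda-\theta/2+B_j/2+\delta_j$. Then (7) is the optimality condition for minimizing $J_{\rm soc}(\mathbf x)-2\sum_j\delta_jx_j$ over $\Sigma$. At any $\mathbf x\in\Sigma$, this quadratic exceeds its minimum by at least $\sum_jK_j(x_j-x_j(h))^2$. Evaluating it at the social optimum and writing $\mathbf z:=\mathbf x(h)-\mathbf x^{\rm opt}$, we obtain
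$$
J_{\rm soc}(\mathbf x(h))-J_{\rm opt}\le\sum_j\big(2\delta_jz_j-K_jz_j^2\big)\le\sum_j\frac{\delta_j^2}{K_j}.
$$
Only lanes with $h_j>0$ contribute. For these, (6) gives $1/K_j\le\sigma p_j/((1-\kappa)h_j)$. Also, $m:=\min\{h_j,h\}$ satisfies $h_jh/\Lambda\le m\le h_j$, so
$$
\delta_j^2=\frac{h_j^2}4-\kappa m(h_j-\kappa m)\le h_j^2\Big(\frac14-\kappa(1-\kappa)\frac h\Lambda\Big).
$$
Define
$$
A:=\frac{\sigma\sum_jp_jh_j}{(1-\kappa)\Lambda},
$$
which lies in $[0,1]$ because $\sigma\le1-\kappa$. Combining the estimates gives
$$
J_{\rm soc}(\mathbf x(h))-J_{\rm opt}\le A\Big(\frac\Lambda4-\kappa(1-\kappa)h\Big). \tag{8}
$$

*Step 4: the cost of the plan.* At $h=0$, all delays are at least $\Lambda$ by (7). Thus (8) gives $J_{\rm opt}\ge\Lambda(1-A/4)$.

Now average (8) over $h=h_k$ with weights $p_k$, using $\sum_kp_kh_k=(1-\kappa)\Lambda A/\sigma$. The cost of the plan exceeds $J_{\rm opt}$ by at most $\Lambda(A/4-\omega A^2)$, which is therefore nonnegative. The ratio of the cost to $J_{\rm opt}$ is at most
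$$
1+\frac{A/4-\omega A^2}{1-A/4}=\frac{1-\omega A^2}{1-A/4}\le U(\alpha).
$$

*Step 5: evaluating $U$.* The derivative of $(1-\omega A^2)/(1-A/4)$ has the sign of $1-8\omega A+\omega A^2$, which decreases on $[0,1]$ from $1$ to $1-7\omega$.

- Case (a): $\alpha\ge1/3$. Here $\omega=4/(27\sigma)>1/7$. The maximum is at $A=4-\sqrt{16-1/\omega}$ and equals $8\omega A=16/(8+\sqrt{37+27\alpha})$. It is below $4/(3+\alpha)$ because $37+27\alpha-(4+4\alpha)^2=(1-\alpha)(21+16\alpha)>0$.
- Case (b): $\alpha<1/3$. Here $\omega=\alpha\sigma$. The inequality $U<4/(3+\alpha)$ is equivalent to $A-\sigma<\alpha\sigma(3+\alpha)A^2$ on $[0,1]$. This is clear for $A\le\sigma$. For $A>\sigma$, it follows from $A-\sigma\le\alpha A$ and $\sigma(3+\alpha)A>3\sigma^2>1$. If moreover $\alpha\le\alpha_0$, then $\omega\le1/7$, so the maximum is at $A=1$ and equals $\frac43(1-\alpha+\alpha^2)$.

*Step 6: the lower bounds.* Take two lanes with $J_1=x_1/A$ and $J_2=1+\varepsilon x_2$, where $0<A<1$. With $x=x_2$, they satisfy (1) for
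$$
K=1/A+\varepsilon,\qquad \Phi=(1/A-1)/K,\qquad \Delta=(1/A-\tfrac12)/K.
$$
Since $0<\Phi<\Delta<1$, Theorem 1 applies, and its formula is continuous in these parameters. In the limit $\varepsilon\to0$, we have $J_{\rm soc}(\Phi)=1$, $J_{\rm opt}=1-A/4$, $d=A/2$ and $w_0=A/3$. For $a=\Phi+w$ with $0\le w\le d$, we have $(1-a)g(a)=w(A-w)^2/A$.

The gain in (4) is thus at most its value at $w_0$, which is $4A^2/(27\sigma)$. Optimizing over $A$ as in Case (a) gives
$$
\mathrm{PoA}(\alpha)\ge\frac{16}{8+\sqrt{37+27\alpha}}\qquad\text{for all }\alpha\in(0,1). \tag{9}
$$
For $\alpha<1/3$, let $A\to1$ instead. Then $a^*=\Phi+\alpha$, and the gain tends to $\alpha(1-\alpha)$. Hence
$$
\mathrm{PoA}(\alpha)\ge\tfrac43(1-\alpha+\alpha^2)\qquad\text{for }\alpha<\tfrac13. \tag{10}
$$
These bounds match $U$ on the two stated ranges. ∎

At $\alpha=1/2$, Theorem 4 lowers the worst-case excess delay from the static 14.3% to 5.9%. As $\alpha\to1$, the ratio of the pulsed excess to the static excess tends to $27/64$. For $\alpha_0<\alpha<1/3$, we have not determined the exact value. It lies between $U(\alpha)$ and the larger of (9) and (10), a gap that is numerically about $0.011$ at its widest.

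## VI. Conclusion

We determined how far the on-ramp thresholds of [1] can be lowered by varying the choices of altruistic vehicles over time. The threshold for improvement falls to zero under best response, falls to $\max\{0,2\Phi-1\}$ under the least favorable pairwise comparison rule, and stays at $\Phi$ under replicator dynamics. Under best response, the threshold for optimality stays at $\Delta$, and on parallel affine lanes, schedules beat the best static worst-case guarantee at every $\alpha\in(0,1)$. The gains require drivers who react to current delays without anticipating the schedule, and our constructions use periods that are short compared with the time between a driver's revisions. The exact price of anarchy for $\alpha_0<\alpha<1/3$, and its extension to general networks, remain open.
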